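\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand\given{\,|\,}
\newcommand\Prob{{\mathbb P}}
\newcommand\field{{\mathbb F}}
\newcommand\E{{\mathbb E}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\begin{center}
{\bf \LARGE The uniform limit of arithmetic coding\\[4pt] from a one-step identity}

\bigskip
{\bf \large Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}
An arithmetic coder reads independent bits, each equal to 1 with probability $p\in(0,1)$, and cuts its intervals in exact arithmetic using the same $p$. Mahmoud and Rivertz showed, by the method of moments, that the codeword converges almost surely to a random variable uniformly distributed on $[0,1]$.

We prove this theorem in a few lines, from the fact that one step of the coder preserves the expected average of a function over the current interval. The proof uses no moments, no probability integral transform, and no enumeration of the possible messages. After $n$ bits, it bounds by $\max(p,1-p)^n$ both the distance from the codeword to its limit and the error in its distribution function. The same identity recovers the rate of convergence of the moments.

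\bigskip\noindent
{\bf Keywords:} Arithmetic coding, random nested intervals, uniform distribution, martingale, rate of convergence.

\bigskip\noindent
{\bf AMS subject classifications:}

\medskip
\hskip 1cm Primary: 68P30.

\hskip 1cm Secondary: 60C05, 60F15, 60G42.

\section{Arithmetic coding}
An arithmetic coder describes a message by a subinterval of $[0,1]$. Each new letter selects a piece of the current interval, and a number in the last piece serves as the codeword. Introductions to the method can be found in~\cite{Said,Witten}.

We work in the model of Mahmoud and Rivertz~\cite{MR}. The bits $B_1,B_2,\ldots$ of the message are independent, with
$$\Prob(B_n=1)=p\in(0,1),\qquad \Prob(B_n=0)=q:=1-p.$$
The coder knows $p$ and computes exactly. Starting from $[0,1]$, it cuts its interval in the ratio $q:p$, keeps the left piece on reading a 0, and keeps the right piece on reading a 1. The main result of~\cite{MR}, their Theorem~5.1, is that the codeword converges almost surely to a uniform random variable, whatever the value of $p$. It is reached through a matrix recurrence for the moments of the two ends of the interval, a spectral analysis of the matrices, and the method of moments.

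The uniformity of the limit was known earlier in information theory, and there are three classical routes to it that are shorter than the one in~\cite{MR}. The first identifies the limit as a continuous distribution function evaluated at its own random variable, and applies the probability integral transform; see Section~13.3 of~\cite{Cover}. The second decodes a uniform number and verifies that the resulting bits have the law of the source, as in the theory of generalized L\"uroth series~\cite{Dajani}. The third, and the simplest we know, considers all $2^n$ messages of length $n$. One shows that their intervals do not overlap and that each has length equal to its probability, then sums over messages and passes to the limit. Shayevitz, Zamir and Feder state the uniform limit on these grounds in Section~II of~\cite{SZF}; see also Section~1.4.1 of~\cite{Said}.

Our aim is a proof that looks at only one cut. The probability of keeping a piece cancels the factor by which the length shrinks, so the average of a function over the interval is unchanged in expectation. This one-line computation takes the place of both facts about the $2^n$ intervals and of the summation over them. The computation itself is borrowed: averages (or slopes) over nested intervals form a classical martingale in differentiation theory; see Chapter~VII of~\cite{Doob}, and~\cite{BMN}. There one starts from Lebesgue measure and studies the function. Here we choose the function and read off the measure. No theorem about martingales is needed.

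\begin{example}
Take $q=\frac13$, and follow the fraction of the current interval that lies to the left of $\frac12$. It starts at $\frac12$. The first bit gives
\begin{align*}
0&\implies\Big[0,\frac13\Big],\qquad\mbox{with fraction } 1,\\
1&\implies\Big[\frac13,1\Big],\qquad\mbox{with fraction } \frac14.
\end{align*}
The expected fraction is $\frac13\times1+\frac23\times\frac14=\frac12$, and we shall see that it never changes. After many bits the interval is very short, and the fraction essentially records whether the codeword is to the left of $\frac12$.
\end{example}

The whole proof consists of Lemma~\ref{Lm:average} and the argument under Theorem~\ref{Thm:main}. Section~\ref{Sec:moments}, which recovers the rates for the moments, is not used in it.

\section{Notation}
The interval after $n$ bits is $[X_n,Y_n]$, and its length is $L_n=Y_n-X_n$. A {\em codeword at stage $n$} is any random variable $C_n$ with $X_n\le C_n\le Y_n$. The two ends, the middle point and a shortest binary fraction in the interval all qualify. We do not require $C_n$ to be determined by the first $n$ bits.

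We write $\field_n$ for the sigma field generated by $B_1,\ldots,B_n$, and set
$$\rho=\max(p,q)<1.$$
The symbol $\Theta(g(n))$ denotes a quantity whose absolute value lies between two positive constant multiples of $g(n)$, for all large $n$.

\section{Probabilistic analysis of one step}
The coder starts with $[X_0,Y_0]=[0,1]$. With the cut at $S_n=X_n+qL_n$, the next interval is
\begin{equation}
[X_{n+1},Y_{n+1}]=\begin{cases}
[X_n,S_n],\ \mbox{of length } qL_n, &\mbox{if } B_{n+1}=0;\\
[S_n,Y_n],\ \mbox{of length } pL_n, &\mbox{if } B_{n+1}=1.
\end{cases}
\label{Eq:step}
\end{equation}
Thus the intervals are nested, and $0<L_n\le\rho^n$ for every message.

\begin{lemma}
\label{Lm:average}
Let $f$ be integrable on $[0,1]$, and let
$$M_n(f)=\frac1{L_n}\int_{X_n}^{Y_n}f(x)\,dx.$$
Then $\E[M_n(f)]=\int_0^1f(x)\,dx$, for every $n\ge0$.
\end{lemma}
\begin{proof}
The variable $M_n(f)$ takes finitely many values. Since $B_{n+1}$ is independent of $\field_n$, the rule~(\ref{Eq:step}) gives
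$$\E[M_{n+1}(f)\given\field_n]
=\frac q{qL_n}\int_{X_n}^{S_n}f(x)\,dx+\frac p{pL_n}\int_{S_n}^{Y_n}f(x)\,dx=M_n(f).$$
Hence $\E[M_n(f)]$ keeps its initial value $\int_0^1f(x)\,dx$.
\end{proof}

\section{The moments}
\label{Sec:moments}
By~(\ref{Eq:step}), the length $L_n$ is a product of $n$ independent factors, each equal to $p$ with probability $p$ and to $q$ with probability $q$. Therefore,
\begin{equation}
\begin{split}
\E[L_n]&=(p^2+q^2)^n=(1-2pq)^n,\\
\E[L_n^2]&=(p^3+q^3)^n=(1-3pq)^n.
\end{split}
\label{Eq:length}
\end{equation}
We combine these formulas with Lemma~\ref{Lm:average} for $f(x)=x^m$, which reads $\E[M_n(x^m)]=\frac1{m+1}$.

\subsection{Exact moments of low order}
We have $M_n(x)=\frac12(X_n+Y_n)$, so $\E[X_n]+\E[Y_n]=1$. The difference of the two means is $\E[L_n]$, and we obtain the formulas of~\cite{MR}:
$$\E[X_n]=\frac{1-(1-2pq)^n}2,\qquad \E[Y_n]=\frac{1+(1-2pq)^n}2.$$
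Likewise, $M_n(x^2)=X_nY_n+\frac13L_n^2$ gives
\begin{equation}
\E[X_nY_n]=\frac{1-(1-3pq)^n}3.
\label{Eq:cross}
\end{equation}

\subsection{Rates for the mixed moments}
\begin{cor}
Fix $p\in(0,1)$ and integers $i,j\ge0$ with $m=i+j\ge1$. As $n\to\infty$,
$$\E[X_n^iY_n^j]-\frac1{m+1}=\begin{cases}
\Theta\big((1-2pq)^n\big),&\mbox{if } i\ne j;\\
O\big((1-3pq)^n\big),&\mbox{if } i=j.
\end{cases}$$
\end{cor}
\begin{proof}
As $X_n$ and $L_n$ lie in $[0,1]$, the binomial theorem gives
\begin{align*}
X_n^iY_n^j&=X_n^i(X_n+L_n)^j=X_n^m+jX_n^{m-1}L_n+O(L_n^2),\\
M_n(x^m)&=\int_0^1(X_n+sL_n)^m\,ds=X_n^m+\frac m2X_n^{m-1}L_n+O(L_n^2),
\end{align*}
with implied constants depending only on $m$. Subtracting and taking expectations, we get
$$\E[X_n^iY_n^j]-\frac1{m+1}=\frac{j-i}2\,\E[X_n^{m-1}L_n]+O\big((1-3pq)^n\big).$$
This settles the case $i=j$. For $n\ge1$, we have $X_n\ge q$ on the event $\{B_1=1\}$, and $X_n\le1$ always. So, by~(\ref{Eq:length}) and independence,
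$$q^{m-1}p^2(1-2pq)^{n-1}\le\E[X_n^{m-1}L_n]\le(1-2pq)^n.$$
Since $0<1-3pq<1-2pq$, the case $i\ne j$ follows.
\end{proof}

Every mixed moment thus has error $O((1-2pq)^n)$, as found in~\cite{MR}. The order is exact precisely when $i\ne j$. In particular, by~(\ref{Eq:cross}), the $\Theta$ term given for $\E[X_nY_n]$ in Section~4.2 of~\cite{MR} should be read as an upper bound.

\section{The limit of the codeword}
We now apply Lemma~\ref{Lm:average} to the indicators of two half-lines.

\begin{theorem}
\label{Thm:main}
Let $p\in(0,1)$, and let the coder~{\rm(\ref{Eq:step})} read independent {\rm Bernoulli}$(p)$ bits. There is a {\rm Uniform}~$[0,1]$ random variable $Z$ such that every sequence of codewords $C_n$ converges to $Z$ for every message, and hence almost surely. Moreover, for all $n\ge0$ and $t\in[0,1]$,
$$|C_n-Z|\le\rho^n,\qquad\mbox{and}\qquad\big|\Prob(C_n\le t)-t\big|\le\rho^n.$$
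\end{theorem}
\begin{proof}
The intervals are closed and nested, so they all contain the random variable $Z=\lim_{n\to\infty} X_n$. Hence $|C_n-Z|\le L_n\le\rho^n$.

Let $f$ be the indicator of $(-\infty,t+\rho^n]$. If $C_n\le t$, the whole interval $[X_n,Y_n]$ lies in this half-line, and $M_n(f)=1$. As $M_n(f)\ge0$ always, Lemma~\ref{Lm:average} gives
$$\Prob(C_n\le t)\le\E[M_n(f)]\le t+\rho^n.$$
In the same way, the indicator $g$ of $[t-\rho^n,\infty)$ gives
$$\Prob(C_n>t)\le\E[M_n(g)]\le1-t+\rho^n.$$
Together these say that $|\Prob(C_n\le t)-t|\le\rho^n$.

Finally, $Z$ is itself a codeword at every stage. So $|\Prob(Z\le t)-t|\le\rho^n$ for all $n$, that is, $\Prob(Z\le t)=t$.
\end{proof}

\section{Concluding remarks}
The robustness observed in~\cite{MR} comes from the two cancellations $q/q=1$ and $p/p=1$ in Lemma~\ref{Lm:average}. After them, $p$ enters only through the length of the interval, and so it affects only the rates.

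The bound $\rho^n$ on the distribution function cannot be lowered for general codewords. If $q\ge p$, then $\Prob(X_n\le0)=\rho^n$. If $p>q$, then $\Prob(Y_n\le t)=1-\rho^n$ for all $t<1$ close enough to 1.

Independence of the bits is not essential to Theorem~\ref{Thm:main}. Suppose the coder cuts at $X_n+q_nL_n$, where $q_n=\Prob(B_{n+1}=0\given\field_n)$ is the true conditional probability, and that $1-\rho\le q_n\le\rho$ for all $n$ and some constant $\rho<1$. The proofs of Lemma~\ref{Lm:average} and Theorem~\ref{Thm:main} then hold with $q_n$ and $1-q_n$ in place of $q$ and $p$. This covers binary Markov sources with positive initial and transition probabilities, when the coder is matched to the source. The uniform limit for such sources also follows from the classical arguments; what we offer is the shorter derivation.

\end{document}
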